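\documentclass[11pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\proj}{\mathbb{P}}
\newcommand{\Grass}{\mathbb{G}}
\newcommand{\kercond}{\mathrm{kercond}}
\newcommand{\imcond}{\mathrm{imcond}}

\title[Condition of linear sections: a short proof]
{A short proof of the condition number theorem\\
for linear sections of a projective variety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let a linear subspace $L\subseteq\proj^n$ meet an irreducible complex
projective variety $Z$ of complementary dimension at a smooth point~$z$
of~$Z$. B\"urgisser proved that the condition number of $z$, as a function
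of~$L$, equals $1/\sin\alpha$, where $\alpha$ is the minimum angle between
$T_zZ$ and $T_zL$, and that $\alpha$ is the geodesic distance from $L$ to the
subspaces that meet $Z$ nontransversally at~$z$. We give a short and
self-contained proof of both results. It rests on the derivative of the
orthogonal projection onto $L^\perp$, and it needs neither equations for~$Z$,
nor singular value decompositions, nor a formula for the geodesic distance on
the Grassmann manifold. The same computation yields exact expressions for the
condition when $L$ is given as the kernel or the image of a full rank matrix.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $Z\subseteq\proj^n$ is an irreducible complex projective variety
of dimension~$m$, where $0<m<n$, and $s:=n-m$. Numerical algebraic geometry
stores $Z$ by means of its intersection points with an $s$-dimensional linear
subspace~$L$, and it follows these points as $L$ moves.
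B\"urgisser~\cite{B} measured their sensitivity by a condition number, for
which he found two geometric descriptions: one by an angle, and one by the
distance to ill-posedness. The purpose of this note is to simplify the proof
of these results. We begin by recalling the definitions and statements
of~\cite{B}.

\subsection{Intersection condition number}

Let $\Grass$ be the Grassmann manifold of $s$-dimensional linear subspaces of
$\proj^n$, with its standard unitarily invariant metric (see
Section~\ref{se:grass}). We use the same letter for $L\in\Grass$ and for the
corresponding $(s+1)$-dimensional subspace of $\C^{n+1}$, and we represent a
point $z\in\proj^n$ by a unit vector, also called~$z$. Then
$T_z\proj^n=z^\perp$, the Fubini--Study norm on this space is the standard
norm of $\C^{n+1}$, and $T_zL=L\cap z^\perp$ if $z\in L$.

Suppose that $z\in Z\cap L$ is a smooth point of~$Z$. The intersection is
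\emph{transversal} at~$z$ if $T_zZ\cap T_zL=0$. In this case, by the implicit
function theorem, each $L'$ near $L$ meets $Z$ in a unique point $\gamma(L')$
near~$z$, and the \emph{solution map}~$\gamma$ is smooth.

\begin{definition}
The \emph{intersection condition number} $\kappa_Z(L,z)$ is the operator norm
of $D_L\gamma\colon T_L\Grass\to T_z\proj^n$ if the intersection is
transversal at~$z$, and it is $\infty$ otherwise.
\end{definition}

\subsection{Geometric characterizations}

The \emph{minimum angle} between $T_zZ$ and $T_zL$ is the least value of
$\arccos|\langle x,y\rangle|$ for unit vectors $x\in T_zZ$ and $y\in T_zL$.
We agree that $1/0=\infty$.

\begin{theorem}[{\cite[Theorem~1.4]{B}}]\label{th:angle}
If $L\in\Grass$ contains the smooth point $z$ of $Z$, and $\alpha$ denotes the
minimum angle between $T_zZ$ and $T_zL$, then $\kappa_Z(L,z)=1/\sin\alpha$.
\end{theorem}

The ill-posed inputs at $z$ form the \emph{local Schubert variety}
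\[
 \Sigma_z(Z):=\{L'\in\Grass \mid z\in L',\ T_zZ\cap T_zL'\ne0\}.
\]
Distances to this set can be measured in two ways. The \emph{geodesic
distance} $d_g(L,L')$ is the infimum of the lengths of the piecewise smooth
curves in $\Grass$ from $L$ to~$L'$. The \emph{projection distance} is
$d_p(L,L'):=\|P_L-P_{L'}\|$, where $\|\cdot\|$ is the spectral norm and $P_L$
is the orthogonal projection of $\C^{n+1}$ onto~$L^\perp$. (Projecting onto
the subspaces themselves, as in~\cite{B}, gives the same number.)

\begin{theorem}[Condition Number Theorem, {\cite[Theorem~1.6]{B}}]\label{th:CNT}
In the situation of Theorem~\ref{th:angle},
\[
 d_g(L,\Sigma_z(Z))=\alpha,\qquad d_p(L,\Sigma_z(Z))=\sin\alpha .
\]
Consequently,
$\kappa_Z(L,z)=1/d_p(L,\Sigma_z(Z))=1/\sin d_g(L,\Sigma_z(Z))$.
\end{theorem}

These two theorems are proved in Sections~\ref{se:pf-angle}
and~\ref{se:pf-CNT}. The idea is that $\sin\alpha$ is the smallest factor by
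which $P_L$ multiplies the length of a vector of $T_zZ$. Differentiating
$P_Lz=0$ shows that $D_L\gamma$ essentially inverts $P_L$ on $T_zZ$, which
gives the first theorem. Rotating $L$ about~$z$ until it contains a vector
attaining that factor gives the second.

\subsection{Kernel and image condition numbers}

In practice, $L$ is the kernel of a matrix $A\in\C^{m\times(n+1)}$ or the
image of a matrix $B\in\C^{(n+1)\times(s+1)}$, both of full rank. At a
transversal intersection, we obtain solution maps $G:=\gamma\circ\ker$ and
$\Gamma:=\gamma\circ\mathrm{im}$ near $A$ and $B$. Following~\cite{B}, put
\[
 \kercond_Z(A,z):=\|A\|\,\|D_AG\|,\qquad
 \imcond_Z(B,z):=\|B\|\,\|D_B\Gamma\|,
\]
where perturbations of the matrices are measured in the Frobenius norm
$\|\cdot\|_F$. Write $A^\dagger$ for the Moore--Penrose inverse and
$\kappa(A):=\|A\|\,\|A^\dagger\|$.

\begin{theorem}\label{th:matrix}
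Let $L=\ker A=\mathrm{im}\,B$, with $A$ and $B$ as above, meet $Z$
transversally at the smooth point~$z$, where $\|z\|=1$. Then
\begin{align*}
 \kercond_Z(A,z)&=\|A\|\big/\min\{\|Ax\| \mid x\in T_zZ,\ \|x\|=1\},\\
 \imcond_Z(B,z)&=\|B\|\,\|B^\dagger z\|\,\kappa_Z(L,z).
\end{align*}
In particular, the ratio $\kercond_Z(A,z)/\kappa_Z(L,z)$ lies in
$[1,\kappa(A)]$, and the ratio $\imcond_Z(B,z)/\kappa_Z(L,z)$ lies in
$[1,\kappa(B)]$.
\end{theorem}

The last sentence recovers \cite[Theorem~1.3 and (3.5)]{B}; at all other
intersection points, the three condition numbers are infinite by definition.
The proof is in Section~\ref{se:pf-matrix}. The volume formulas of~\cite{B}
are a separate matter, which we do not revisit.

\subsection{Relation to earlier work}

The only earlier proof of Theorems~\ref{th:angle} and~\ref{th:CNT} that we
know of is the original one. In \cite[\S3.2]{B}, local equations of $Z$ are
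used to write $T_zZ$ as the graph of a matrix~$N$. A singular value
decomposition gives $\cot\alpha=\|N\|$, and a block matrix computation, after
lifting to the unitary group and to the sphere, gives
$\kappa_Z(L,z)^2=1+\|N\|^2$. In \cite[\S3.3]{B}, the distance problem is
transferred to the Grassmann manifold of $T_z\proj^n$ by comparing principal
angles. It is settled there by the complex analogue of a lemma of Amelunxen
and B\"urgisser \cite[Lemma~3.2]{AB}, which in turn relies on the formulas for
$d_p$ and $d_g$ in terms of principal angles, the latter due to
Wong~\cite{W}. Our proof dispenses with all of these steps. Its only input
from Riemannian geometry, beyond the definitions, is that great circles are
shortest on a sphere.

Several ingredients have precedents. Equation~\eqref{eq:key} below is an
invariant form of the relation $\dot\zeta_2=\dot Q_{20}$ in
\cite[\S3.2]{B}. The nearest ill-posed subspace that we construct is the one
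found in \cite[Lemma~3.2]{AB}, and our lower bound on $d_p$ is of the kind
used in \cite[Lemma~4.1]{AB} and \cite[Theorem~1]{PR}. Lemma~\ref{le:arcsin}
is known; see Brown~\cite{Br} and Makarov and Seelmann
\cite[Lemma~3.4]{MS}. We prove it by mapping reflections to a sphere, a device
going back to Porta and Recht~\cite{PoRe}. None of the cited results is
assumed in what follows.

\section{Preliminaries}

\subsection{The Grassmann manifold}\label{se:grass}

We recall the definition of the metric from \cite[\S2.2]{B}. A tangent vector
to $\Grass$ at $L$ is a linear map $R\colon L\to L^\perp$, which we extend by
zero on~$L^\perp$. It is the velocity at $t=0$ of the curve $e^{tX}L$, where
$X:=R-R^*$, and its norm is $\|R\|_F$. Unitary maps act on $\Grass$ by
isometries.

Write $P:=P_L$. Since $P_{e^{tX}L}=e^{tX}Pe^{-tX}$, $PR=R$, and $RP=0$, the
derivative of $L\mapsto P_L$ in the direction $R$ is
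\begin{equation}\label{eq:Pdot}
 \dot P=XP-PX=-(R+R^*).
\end{equation}
This operator interchanges the orthogonal summands $L$ and $L^\perp$, so
$\|\dot P\|=\|R\|\le\|R\|_F$.

\begin{lemma}\label{le:arcsin}
For all $L,L'\in\Grass$ we have $\arcsin d_p(L,L')\le d_g(L,L')$.
\end{lemma}

\begin{proof}
Take a curve $L(t)$ of length $\ell$ from $L$ to $L'$ and a unit vector~$x$.
The reflections $I-2P_{L(t)}$ are unitary, so the curve $(I-2P_{L(t)})x$ lies
on the unit sphere. By~\eqref{eq:Pdot}, its length is at most $2\ell$. Its
endpoints are at Euclidean distance $2\|(P_L-P_{L'})x\|$, and hence at
spherical distance $2\arcsin\|(P_L-P_{L'})x\|$. Therefore
$\arcsin\|(P_L-P_{L'})x\|\le\ell$. Now take the maximum over $x$ and the
infimum over the curves.
\end{proof}

\subsection{The minimum angle}

From now on, $z\in Z\cap L$ is a smooth point of $Z$, and we abbreviate
$T:=T_zZ$ and $P:=P_L$. A unit vector $x\in T$ is orthogonal to $z\in L$, so
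its orthogonal projection $x-Px$ onto $L$ lies in $L\cap z^\perp=T_zL$. Thus
$\|Px\|$ is the distance from $x$ to $T_zL$, that is, the sine of the angle
between $x$ and $T_zL$. It follows that
\begin{equation}\label{eq:sin}
 \sin\alpha=\min\{\|Px\| \mid x\in T,\ \|x\|=1\}.
\end{equation}

\section{Proofs of the theorems}

If $\alpha=0$, then $L\in\Sigma_z(Z)$ and $\kappa_Z(L,z)=\infty$, so
Theorems~\ref{th:angle} and~\ref{th:CNT} hold. We therefore assume $\alpha>0$,
which means that the intersection is transversal. By~\eqref{eq:sin}, and
because $\dim T=m=\dim L^\perp$, the restriction $P|_T\colon T\to L^\perp$ is
bijective, and its inverse has norm $1/\sin\alpha$.

\subsection{The angle formula}\label{se:pf-angle}

\begin{proof}[Proof of Theorem~\ref{th:angle}]
Let $L(t)$ be a curve with $L(0)=L$ and velocity~$R$ at $t=0$. Represent the
point $\gamma(L(t))\in Z$ by the vector $z(t)$ with $\langle z(t),z\rangle=1$.
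Then the derivative $\dot z$ at $t=0$ equals $D_L\gamma(R)$ and lies in~$T$.
Differentiating $P_{L(t)}z(t)=0$, and using~\eqref{eq:Pdot} and $R^*z=0$, we
get
\begin{equation}\label{eq:key}
 P\dot z=Rz,\qquad\text{that is,}\qquad D_L\gamma(R)=(P|_T)^{-1}Rz .
\end{equation}
The map $R\mapsto Rz$ sends the unit ball of $T_L\Grass$ onto the unit ball of
$L^\perp$. Indeed, $\|Rz\|\le\|R\|_F$, and $y\in L^\perp$ is the image of
$R=yz^*$, which has norm $\|y\|$. Hence
$\|D_L\gamma\|=\|(P|_T)^{-1}\|=1/\sin\alpha$.
\end{proof}

\subsection{The distance to ill-posedness}\label{se:pf-CNT}

\begin{proof}[Proof of Theorem~\ref{th:CNT}]
It suffices to show that
\[
 \alpha\ \le\ \arcsin d_p(L,\Sigma_z(Z))\ \le\ d_g(L,\Sigma_z(Z))\ \le\ \alpha .
\]
Every $L'\in\Sigma_z(Z)$ contains a unit vector $x\in T$. As $P_{L'}x=0$, we
have $d_p(L,L')\ge\|Px\|\ge\sin\alpha$ by~\eqref{eq:sin}. This is the first
inequality. The second one follows from Lemma~\ref{le:arcsin}.

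For the third, let $v\in T$ attain the minimum in~\eqref{eq:sin}. Since
$v-Pv\in T_zL$, we can write
\[
 v=(\cos\alpha)\,w+(\sin\alpha)\,u
\]
with unit vectors $w\in T_zL$ and $u\in L^\perp$. (If $\alpha=\pi/2$, any unit
vector $w\in T_zL$ will do.) Put $X:=uw^*-wu^*$. Then $e^{tX}$ maps $w$ to
$(\cos t)\,w+(\sin t)\,u$, and it fixes $z$, which is orthogonal to $w$
and~$u$. So $e^{\alpha X}L$ contains both $z$ and $v$, and thus it belongs to
$\Sigma_z(Z)$. The curve $e^{tX}L$ has speed $\|uw^*\|_F=1$ at $t=0$, and
hence at all times, because the $e^{tX}$ form a group of isometries.
Therefore $d_g(L,e^{\alpha X}L)\le\alpha$.
\end{proof}

\begin{remark}
The two proofs exhibit the extremal perturbations. The direction $R=uz^*$
moves the intersection point fastest, with velocity $v/\sin\alpha$. The
direction $R=uw^*$ leads to a nearest ill-posed subspace. Both push $L$
towards the same normal vector~$u$, the first at $z$ and the second at~$w$.
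\end{remark}

\subsection{Kernels and images}\label{se:pf-matrix}

\begin{proof}[Proof of Theorem~\ref{th:matrix}]
We normalize the moving intersection point $z(t)$ as in
Section~\ref{se:pf-angle}, so that $\dot z\in T$.

Differentiating $(A+t\dot A)z(t)=0$ gives $A\dot z=-\dot Az$. The restriction
$A|_T\colon T\to\C^m$ is bijective since $T\cap L=0$, and
$\dot A\mapsto\dot Az$ maps the unit ball onto the unit ball of $\C^m$, as
before. Hence $\|D_AG\|=\|(A|_T)^{-1}\|$, which is the first formula. Since
$A=AP$ and $A^\dagger A=P$, we have
$\|Px\|/\|A^\dagger\|\le\|Ax\|\le\|A\|\,\|Px\|$. Minimizing over the unit
vectors $x\in T$ and using~\eqref{eq:sin} and Theorem~\ref{th:angle} gives the
bounds for $\kercond_Z(A,z)$.

For the image, write $z(t)=(B+t\dot B)c(t)$ with the smooth curve
$c(t):=(B+t\dot B)^\dagger z(t)$, and put $c:=c(0)=B^\dagger z$.
Differentiating and using $PB=0$ gives $P\dot z=P\dot Bc$. The map
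$\dot B\mapsto P\dot Bc$ sends the unit ball onto the ball of radius $\|c\|$
in $L^\perp$, as one sees from $\|P\dot Bc\|\le\|\dot B\|_F\|c\|$ and the
matrices $\dot B=yc^*/\|c\|^2$ with $y\in L^\perp$. Hence
$\|D_B\Gamma\|=\|c\|/\sin\alpha$, which is the second formula. Finally,
$1=\|Bc\|\le\|B\|\,\|c\|\le\kappa(B)$.
\end{proof}

\end{document}
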